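\documentclass[11pt]{article}
\title{Unsatisfiable quantum formulas on trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath, amsfonts, amssymb}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{obse}[theo]{Observation}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\Sym}{\mathrm{Sym}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\ket}[1]{|#1\rangle}

\begin{document}
\maketitle

\begin{abstract}
In a \emph{quantum $(k,s)$-formula} each clause forbids one state of $k$ qubits, and no qubit lies in more than $s$ clauses. We prove that for $k \to \infty$ the largest $s$ which guarantees satisfiability is $(\lambda + o(1)) \frac{2^{k}}{ek}$, where $\lambda = \frac{4}{3}$ if the clauses are paths of a binary tree, $\lambda = \frac{19}{15}$ if they are paths of an arbitrary tree, and $\lambda = \frac{5}{4}$ if they are subtrees of an arbitrary tree. For Boolean formulas the constant is known to be $2$ in all three cases.
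\end{abstract}

\section{Sharp bounds for quantum formulas on trees}

\begin{theo} \label{theo:main}
Consider one of the following classes of quantum formulas, whose qubits are the vertices of a rooted tree, and let $\lambda$ be the constant next to it.
\begin{center}
\begin{tabular}{lll}
$\cC$: & the tree is binary and every clause is a path, & $\lambda = 4/3$; \\
$\cP$: & the tree is arbitrary and every clause is a path, & $\lambda = 19/15$; \\
$\cT$: & the tree is arbitrary and every clause is a subtree, & $\lambda = 5/4$.
\end{tabular}
\end{center}
As $k \to \infty$, the largest $s$ such that all quantum $(k,s)$-formulas of the class are satisfiable is
\[ \Big( \lambda + O\Big( \frac{\log^{2} k}{k} \Big) \Big) \frac{2^{k}}{ek}. \]
\end{theo}
The setting is that of Bravyi's quantum $k$-SAT \cite{Bra}. For a finite set $S$ of qubits put $H_{S} = \bigotimes_{v \in S} \CC^{2}$, with standard basis $\ket{y}$, $y \in \{0,1\}^{S}$. A \emph{clause} is a nonzero vector $\varphi \in H_{S}$ with $|S| = k$. A formula on the qubit set $V$ is \emph{satisfiable} if some nonzero vector of $H_{V}$ is orthogonal to $\varphi \otimes H_{V \setminus S}$ for each of its clauses. Boolean formulas are those in which every $\varphi$ is a standard basis vector. We call a clause a path or a subtree if its set $S$ is one; a subtree is any connected set of vertices. In a binary tree every vertex has at most two children. A path is \emph{descending} if each vertex after the first is a child of the previous one.

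The class $\cC$ comes from Gebauer \cite{Geb}. She used paths of a binary tree to show that the bound $\frac{2^{k}}{ek}$ of Kratochv\'{\i}l, Savick\'y and Tuza \cite{KST} for Boolean formulas has the right order. Gebauer, Szab\'o and Tardos \cite{GST} then found the Boolean threshold to be $(2+o(1)) \frac{2^{k}}{ek}$. Their lower bound holds for all Boolean formulas and their unsatisfiable formulas lie in $\cC$, so the three classes have the same Boolean constant. We ask what happens on these trees when the forbidden states may be entangled.

The published bounds known to us place the constant between $1$ and $2$. The upper bound is the Boolean one, and the lower bound is the quantum Local Lemma of Ambainis, Kempe and Sattath \cite{AKS}. The quantum version of Shearer's criterion \cite{She}, due to Sattath, Morampudi, Laumann and Moessner \cite{SMLM}, also gives the constant $1$ on regular hypertrees. He, Li, Sun and Zhang \cite{HLSZ} showed that this criterion is tight when qubits are replaced by systems of large dimension. Trees with two-site interactions were studied by Coudron and Movassagh \cite{CM}. By Theorem \ref{theo:main}, neither $1$ nor $2$ is correct for qubits on trees, and the answer depends on the shape of the clauses.

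Each of the three constants equals $\sum_{j \geq 0} 4^{-n_{j}}$, where $n_{j}$ counts the vertices in the top $j$ levels of a long descending path, of a long path hanging from its middle, or of a large star. The number $4$ appears because removing a qubit from a quantum clause can multiply the forbidden fraction of the space by $4$. For a Boolean clause this factor is $2$.

\medskip
\noindent
\emph{Proof:} Throughout, $k$ is sufficiently large and $\log$ has base $2$. A \emph{constraint} is a pair $(S,U)$, where the \emph{support} $S$ is a nonempty set of qubits and $U$ is a subspace of $H_{S}$. Its \emph{weight} is $2^{-|S|} \dim U$. The \emph{load} of a qubit in a family of constraints is the total weight of the constraints whose support contains it. Thus a $(k,s)$-formula has all loads at most $s 2^{-k}$.

Write $[U] = U \otimes H_{V \setminus S}$. A family of constraints $(S_{i},U_{i})$ is \emph{unsatisfiable} if $\sum_{i} [U_{i}] = H_{V}$; for formulas this agrees with the definition above. The family \emph{implies} $(S,U)$ if $[U] \subseteq \sum_{i} [U_{i}]$. Neither notion changes when unused qubits are added to $V$. To \emph{extend} $(S,U)$ to $S' \supseteq S$ is to replace it by $(S', U \otimes H_{S' \setminus S})$, which preserves $[U]$ and the weight.

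A vertex $v$ is a \emph{top} of a set $S$ if $v \in S$ and $v$ has no parent in $S$. The \emph{top load} $t(v)$ is the total weight of the constraints whose support has $v$ as a top. We put $t(S) = \sum_{v \in S} t(v)$. Finally, a set of $k$ vertices is \emph{legal} if it is a descending path (for $\cC$), a path (for $\cP$), or a subtree (for $\cT$). The two bounds rest on one lemma each.

\begin{lemm} \label{lemm:sat}
Consider a family of constraints on a finite rooted tree, with all loads at most $L$. If every support is contained in a subtree $\hat{S}$ with $t(\hat{S}) + 2L \leq 1/e$, then the family is satisfiable.
\end{lemm}

\begin{lemm} \label{lemm:unsat}
For each of the three classes there is a finite rooted tree, binary in the case of $\cC$, carrying an unsatisfiable family of constraints with legal supports and with all loads at most $\big( \lambda + O(\frac{\log^{2} k}{k}) \big) \frac{1}{ek}$.
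\end{lemm}

Let us deduce the theorem. For the upper bound take the family of Lemma \ref{lemm:unsat} and replace each $(S,U)$ by the clauses of a basis of $U$. The resulting formula is unsatisfiable, and the number of clauses containing a qubit is at most $2^{k}$ times its load.

For the lower bound take a $(k,s)$-formula of the class, with $D := s 2^{-k} \leq 1/k$. Let $\varphi \in H_{S}$ be a clause and $R \subsetneq S$. Write $\varphi = \sum_{y \in \{0,1\}^{R}} \ket{y} \otimes \varphi_{y}$. The span of the vectors $\varphi_{y}$ is a constraint on $S \setminus R$ which implies $\varphi$ and has weight at most $4^{|R|} 2^{-k}$. We say that it is obtained by \emph{cutting off} $R$. (For one qubit this is the decoupling step in \cite[Lemma 18]{AKS}.)

Let $R_{j}$ be the set of vertices of $S$ at distance less than $j$ from the top of $S$, and let $J$ be the set of all $j \geq 0$ with $|R_{j}| \leq \log k$. Then $|J| \leq 1 + \log k$. Put $\lambda_{\varphi} = \sum_{j \in J} 4^{-|R_{j}|}$. We always have $|R_{0}| = 0$ and $|R_{1}| = 1$. For a path $|R_{j}| \leq 2j-1$ when $j \geq 1$, and for a descending path $|R_{j}| \leq j$. Hence
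\[ \lambda_{\varphi} \geq \tfrac{5}{4}, \qquad \lambda_{\varphi} \geq \tfrac{19}{15} - O(k^{-2}), \qquad \lambda_{\varphi} \geq \tfrac{4}{3} - O(k^{-2}) \]
for subtrees, paths and descending paths, respectively.

Independently for each clause, choose $j \in J$ with probability $4^{-|R_{j}|} / \lambda_{\varphi}$ and cut off $R_{j}$. There is one exception: in the class $\cC$, the clauses which are not descending are left as they are. For each $j$, the probability of choosing $j$ times the resulting weight is at most $2^{-k} / \lambda_{\varphi}$. So every expected load is at most $(1 + \log k) D$. A vertex of $S$ is a top of $S \setminus R_{j}$ for only one $j$, namely its distance from the top of $S$. For $\cP$ and $\cT$ this gives
\[ \mathbb{E}\, t(v) \leq D/\lambda + O(k^{-3}). \]

For $\cC$, let $\beta(v) \leq D$ be the total weight of the non-descending clauses with top $v$. Each of them contains both children of $v$. Let $v'$ be the parent of $v$, and read $\beta(v') = 0$ if $v$ is the root. The descending clauses through $v$ then have total weight at most $D - \beta(v) - \beta(v')$, so
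\begin{align*}
\mathbb{E}\, t(v) & \leq \beta(v) + \tfrac{3}{4} \big( D - \beta(v) - \beta(v') \big) + O(k^{-3}) \\
& \leq \tfrac{3}{4} D + \tfrac{1}{4} \big( \beta(v) - \beta(v') \big) + O(k^{-3}).
\end{align*}
The middle term telescopes along a descending path, and every path is a disjoint union of at most two descending paths. In all three classes, the support $S$ of each original clause therefore satisfies $\mathbb{E}\, t(S) \leq kD/\lambda + O(1/k)$.

The load and the top load of $v$ are sums of at most $2^{k}$ independent terms with values in $[0, k^{2} 2^{-k}]$. By Hoeffding's inequality, the event that one of the two exceeds its mean by more than $k^{-2}$ has probability at most $2 \exp(-2^{k}/k^{8})$. This event depends only on the choices made for the clauses through $v$, so it is mutually independent of the corresponding events at all but $k 2^{k}$ vertices. By the Lov\'asz Local Lemma \cite{EL}, some outcome avoids all these events. For that outcome all loads are at most $L = O(\frac{\log k}{k})$, and
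\[ t(S) + 2L \leq \frac{kD}{\lambda} + O\Big( \frac{\log k}{k} \Big) \]
for every original support $S$. If $D \leq \big( \lambda - c \frac{\log k}{k} \big) \frac{1}{ek}$ for a large enough constant $c$, the right side is at most $1/e$. By Lemma \ref{lemm:sat} the new constraints are then satisfiable, and so is the formula which they imply. $\Box$

\medskip
We turn to the two lemmas. The first follows the usual induction for the Local Lemma, with probability replaced by relative dimension as in \cite{AKS}. The gain comes from deleting vertices from the top down.

\medskip
\noindent
\emph{Proof of Lemma \ref{lemm:sat}:} We may assume that the family is nonempty, so $eL \leq 1/2$. For a set $A$ of vertices let $K(A) \subseteq H_{A}$ be the space of vectors orthogonal to $U \otimes H_{A \setminus S}$ for all constraints $(S,U)$ with $S \subseteq A$. Put $z(A) = 2^{-|A|} \dim K(A)$, so that $z(\emptyset) = 1$. If $A' \subseteq A$, then $K(A) \subseteq K(A') \otimes H_{A \setminus A'}$ and hence $z(A) \leq z(A')$.

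Let $w_{A}(v)$ be the total weight of the constraints with $v \in S \subseteq A$. It is at most $L$, and it is at most $t(v)$ if $v$ has no parent in $A$. We prove by induction on $|A|$ that
\begin{equation} \label{eq:ratio}
z(A) \geq \big( 1 - e\, w_{A}(v) \big)\, z(A \setminus \{v\}) \qquad \text{for all } v \in A.
\end{equation}
This gives $z(V) > 0$, as required.

The space $K(A)$ is cut out of $H_{\{v\}} \otimes K(A \setminus \{v\})$ by the constraints with $v \in S \subseteq A$. For each of them $H_{\{v\}} \otimes K(A \setminus \{v\}) \subseteq H_{S} \otimes K(A \setminus S)$. On the latter space the constraint imposes $\dim U \cdot \dim K(A \setminus S)$ linear conditions. Therefore
\[ z(A) \geq z(A \setminus \{v\}) - \sum_{(S,U):\ v \in S \subseteq A} \frac{\dim U}{2^{|S|}}\, z(A \setminus S), \]
and it suffices to show that $z(A \setminus S) \leq e\, z(A \setminus \{v\})$ in each term.

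Let $\hat{S} \supseteq S$ be the subtree from the hypothesis. Starting from $A \setminus \{v\}$, delete the vertices of $\hat{S}$ which are present, in order of increasing distance from the root. When a vertex other than the top of $\hat{S}$ is deleted, its parent is already absent. We apply (\ref{eq:ratio}) at each step, and use that $1 - x \geq \exp(-\frac{x}{1-eL})$ for $0 \leq x \leq eL$. This yields
\begin{align*}
z(A \setminus \{v\}) & \geq z(A \setminus \hat{S})\, (1 - eL) \prod_{u \in \hat{S}} \big( 1 - e\, t(u) \big) \\
& \geq z(A \setminus S) \exp \Big( - \frac{eL + e\, t(\hat{S})}{1 - eL} \Big) \geq \frac{z(A \setminus S)}{e}. \qquad \Box
\end{align*}

\medskip
\noindent
\emph{Proof of Lemma \ref{lemm:unsat}:} Let $r$ be the largest integer with $4^{-r} \geq \frac{4 \ln k}{k}$, and put
\[ m = \lceil 2 \log k \rceil, \qquad g = 2r + m, \qquad \ell = k - g - m. \]
Call $\delta$ \emph{admissible} if it is a multiple of $2^{-m}$ with $0 < \delta \leq 4^{-r}$. The number $4^{-r}$ is itself admissible, and it is less than $\frac{16 \ln k}{k}$.

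Our building block is a tree $G$ on $g$ vertices. Its upper part consists of $a_{1}, \ldots, a_{r}$, with top $a_{1}$. For $j \geq 2$ the parent of $a_{j}$ is
\[ a_{j-1} \ \text{ for } \cC, \qquad a_{\max(1,j-2)} \ \text{ for } \cP, \qquad a_{1} \ \text{ for } \cT. \]
Below $a_{r}$ hangs a descending path $b_{1}, \ldots, b_{r}, z_{1}, \ldots, z_{m}$. Continuing $G$ below $z_{m}$ by a descending path of $k-g$ vertices gives a legal set.

The \emph{exits} of $G$ are $a_{1}, \ldots, a_{r}$ and $z_{m}$. Let $G_{1}, \ldots, G_{r+1}$ be the paths from $a_{1}$ to these exits, and let $h_{j} = |G_{j}|$. For $j \leq r$ the number $h_{j}$ equals $j$, $\lfloor j/2 \rfloor + 1$ or $\min(j,2)$, according to the class. Multiplying these expressions by $3 \cdot 4^{-j}$ and summing over all $j \geq 1$ gives $\frac{4}{3}$, $\frac{19}{15}$ and $\frac{5}{4}$. For admissible $\delta$ put $p_{j} = 3 \cdot 4^{-j}$ for $j \leq r$, and $p_{r+1} = 4^{-r} - \delta$. Then
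\begin{equation} \label{eq:mean}
\sum_{j=1}^{r+1} p_{j} = 1 - \delta, \qquad \sum_{j=1}^{r+1} p_{j} h_{j} \leq \mu := \lambda + g 4^{-r} = \lambda + O\Big( \frac{\log^{2} k}{k} \Big).
\end{equation}

The construction has three steps. In the first, a constraint of weight $\delta$ on $G$ reduces the weight of another constraint by the factor $1-\delta$, while lengthening it by about $\lambda$ qubits on average. For qubits $u,v$ let $\Alt_{uv}$ be the line spanned by $\ket{01} - \ket{10}$, and let $\Sym_{uv}$ be its orthogonal complement, the space of symmetric tensors. Their weights are $1/4$ and $3/4$.

\begin{obse} \label{obse:basic}
\begin{itemize}
\item[(a)] For distinct qubits $u,v,w$, the pair of constraints $\Sym_{uv}$, $\Alt_{vw}$ is unsatisfiable.
\item[(b)] Suppose that the family of all $(S_{i},U_{i})$ is unsatisfiable and that $S$ is disjoint from all $S_{i}$. Then the constraints $(S \cup S_{i}, W \otimes U_{i})$ imply $(S,W)$. This stays true if some of them are replaced by the corresponding $(S_{i},U_{i})$.
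\end{itemize}
\end{obse}
Part (a) is a form of the identity behind teleportation \cite{BBC}. The two constraints give subspaces of dimensions $6$ and $2$ in $H_{\{u,v,w\}}$. On their intersection the transpositions $(uv)$ and $(vw)$ act as $1$ and $-1$. Since $(uv)(vw)(uv) = (vw)(uv)(vw)$, the intersection is zero. Part (b) holds because the tensor product distributes over sums of subspaces, and because $[W \otimes U_{i}] \subseteq [U_{i}]$.

\begin{lemm} \label{lemm:block}
For every admissible $\delta$ there is a constraint $(G,F_{\delta})$ of weight $\delta$ with the following property. Let $(S,W)$ be a constraint such that $S \cap G = \emptyset$ and $4^{r}$ divides $\dim W$. Then there are constraints $(S \cup G_{j}, W_{j})$, $1 \leq j \leq r+1$, with
\[ \dim W_{j} = p_{j} 2^{h_{j}} \dim W, \]
which together with $(G,F_{\delta})$ imply $(S,W)$.
\end{lemm}
\emph{Proof:} Choose a subspace $Z \subseteq H_{\{z_{1}, \ldots, z_{m}\}}$ of weight $4^{r} \delta$. Take a set $M = \{c_{1}, d_{1}, \ldots, c_{r}, d_{r}\}$ of auxiliary qubits and put
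\begin{align*}
F_{\delta} & = \Alt_{a_{1}b_{1}} \otimes \cdots \otimes \Alt_{a_{r}b_{r}} \otimes Z, \\
U_{j} & = \Alt_{c_{1}d_{1}} \otimes \cdots \otimes \Alt_{c_{j-1}d_{j-1}} \otimes \Sym_{c_{j}a_{j}} \qquad (1 \leq j \leq r), \\
U_{r+1} & = \Alt_{c_{1}d_{1}} \otimes \cdots \otimes \Alt_{c_{r}d_{r}} \otimes Z^{\perp}.
\end{align*}
The weights are $\delta$ and $p_{1}, \ldots, p_{r+1}$. We show by induction on $r$, with $Z$ fixed, that these constraints are unsatisfiable. For $r = 0$ they are $Z$ and $Z^{\perp}$. For $r \geq 1$, Observation \ref{obse:basic} shows that $U_{1} = \Sym_{c_{1}a_{1}}$ and $F_{\delta}$ imply $F_{\delta}$ with its first factor removed. In the same way, $U_{1}$ and $U_{j}$ imply $U_{j}$ with its first factor removed, for each $j \geq 2$. The shortened constraints form the family for $r-1$, which completes the induction.

The support of $U_{j}$ lies in $M \cup G_{j}$. Extend $U_{j}$ to that set, so that $\dim U_{j} = p_{j} 2^{h_{j}} 4^{r}$. We have shown that
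\[ H_{M} \otimes H_{G} = H_{M} \otimes F_{\delta} + \sum_{j} U_{j} \otimes H_{G \setminus G_{j}}. \]
Let $n = 4^{-r} \dim W$ and identify $W$ with $\CC^{n} \otimes H_{M}$ by any linear isomorphism. Let $W_{j} \subseteq W \otimes H_{G_{j}}$ correspond to $\CC^{n} \otimes U_{j}$. Tensoring the last equation with $\CC^{n}$ gives $W \otimes H_{G} = W \otimes F_{\delta} + \sum_{j} W_{j} \otimes H_{G \setminus G_{j}}$. $\Box$

\medskip
The second step repeats this reduction until the supports have about $\ell$ vertices. A \emph{root path} is a descending path starting at the root. The \emph{depth} of a vertex is the number of vertices of the root path ending there.

We define a finite tree $T_{0}$. Start with a root path $S_{0}$ of $40m$ vertices and call its last vertex an exit. To every exit of depth less than $\ell$ attach one copy of $G$, whose top becomes a child of that exit, and continue with the exits of the new copies. In $T_{0}$ every vertex of depth less than $\ell$ has a child, and the vertex $z_{m}$ of each copy has at most one child. For $\cC$ the tree $T_{0}$ is binary. Put
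\[ \kappa = \frac{(1 - g 4^{-r})(\ell - g - 40m)}{\mu k}. \]
Then $1/\kappa = \lambda + O(\frac{\log^{2} k}{k})$, and in particular $\frac{1}{2} \leq \kappa \leq 1$.

\begin{lemm} \label{lemm:repeat}
For every admissible $\delta$ there is a family $\cA$ of constraints on root paths of $T_{0}$ with $\ell$ vertices, of total weight at most
\[ \sigma(\delta) := (1 + k^{-2})\, e^{-\kappa \delta k}, \]
such that $\cA$ together with the constraints $F_{\delta}$ on all copies of $G$ is unsatisfiable.
\end{lemm}
\emph{Proof:} We work in rounds with a list of pending constraints, each supported on a root path ending at an exit. At first the list contains only $(S_{0}, H_{S_{0}})$, which is unsatisfiable by itself. In a round, each pending constraint $(S,W)$ is removed from the list and treated as follows.
\begin{itemize}
\item If $|S| > \ell - g$, it is set aside as a \emph{long} constraint.
\item Otherwise write $W = W' \oplus W''$, where $4^{r}$ divides $\dim W'$ and $\dim W'' < 4^{r}$. Set $(S,W'')$ aside as a \emph{remainder}. Apply Lemma \ref{lemm:block} to $(S,W')$ and the copy of $G$ attached to the end of $S$. The resulting constraints are pending in the next round.
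\end{itemize}
Supports grow in each round and never exceed $\ell$ vertices, so there are at most $k$ rounds. Extend each constraint that was set aside to a root path with $\ell$ vertices, and let $\cA$ be the resulting family. Together with the copies of $F_{\delta}$ it implies $(S_{0},H_{S_{0}})$. We bound the weights of the two kinds of constraints separately.

Put $\theta = \delta (1 - g 4^{-r}) / \mu$. As $\theta \leq 4^{-r}$, we have $e^{\theta g} \leq (1 - g 4^{-r})^{-1}$. Using $e^{x} \leq 1 + x e^{x}$ and (\ref{eq:mean}), we get
\[ \sum_{j} p_{j} e^{\theta h_{j}} \leq 1 - \delta + \theta e^{\theta g} \mu \leq 1. \]
The weight of $W_{j}$ is at most $p_{j}$ times that of $W$. So the sum of $e^{\theta |S|}$ times the weight, taken over the pending and the long constraints, never increases. Initially it is $e^{40 m \theta}$. Hence the long constraints have total weight at most $e^{-\theta (\ell - g - 40m)} = e^{-\kappa \delta k}$.

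For the remainders put $\Phi(S,W) = 2^{-|S|} (\dim W)^{3/4}$. The value of $\Phi$ on $W_{j}$ is at most $p_{j}^{3/4} 2^{-h_{j}/4}$ times its value on $W$. Since $h_{1} = 1$ and $h_{j} \geq 2$ for $j \geq 2$,
\[ \sum_{j} p_{j}^{3/4} 2^{-h_{j}/4} \leq \frac{(3/4)^{3/4}}{2^{1/4}} + \frac{(3/16)^{3/4}}{2^{1/2} (1 - 4^{-3/4})} + 4^{-3r/4} < 0.678 + 0.312 + o(1) < 1. \]
So in every round the values of $\Phi$ on the pending constraints sum to at most $\Phi(S_{0},H_{S_{0}}) = 2^{-10m} \leq k^{-20}$. Moreover $\dim W'' \leq \min(4^{r}, \dim W) \leq k (\dim W)^{3/4}$, so the remainder of $(S,W)$ has weight at most $k\, \Phi(S,W)$. All remainders together have weight at most $k^{-18}$. This is at most $k^{-2} e^{-\kappa \delta k}$, because $\delta k < 16 \ln k$. $\Box$

\medskip
The third step replaces each $F_{\delta}$ by legal constraints of small load. It uses copies of an earlier stage of the construction, in the manner of the recursive Boolean constructions of \cite{KST, HS}. From now on let
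\[ D = \frac{1 + 4/k}{e \kappa k}, \qquad D' = \Big( 1 + \frac{1}{k} \Big) D = \Big( \lambda + O\Big( \frac{\log^{2} k}{k} \Big) \Big) \frac{1}{ek}. \]
A \emph{$\sigma$-system} is a finite rooted tree, binary in the case of $\cC$, with two families $\cA$ and $\cB$ of constraints such that
\begin{itemize}
\item $\cA \cup \cB$ is unsatisfiable;
\item $\cA$ has total weight at most $\sigma$, and its supports are root paths with $\ell$ vertices;
\item $\cB$ has legal supports, and its load is at most $D'$ on every qubit and at most $D$ on the qubits used by $\cA$.
\end{itemize}
A root path $S$ with $\ell$ vertices is a $1$-system, with $\cA = \{(S,H_{S})\}$ and $\cB = \emptyset$.

\begin{lemm} \label{lemm:enforce}
Suppose that a $\sigma$-system exists, and let $(G,F)$ be a constraint of any weight $\delta$ with $\delta \sigma \leq D$. Then one can attach a finite tree below $z_{m}$, binary in the case of $\cC$, so that $(G,F)$ is implied by a family of constraints with legal supports whose load is at most $D$ on $G$ and at most $D'$ on the new vertices.
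\end{lemm}
\emph{Proof:} Attach below $z_{m}$ a complete binary tree with $m$ levels, and name its vertices by the binary words of length less than $m$. For $y \in \{0,1\}^{m}$ let $Q_{y}$ be the path formed by the proper prefixes of $y$. Let $\ket{y} \in H_{Q_{y}}$ be the basis vector which gives the vertex $y_{1} \cdots y_{i-1}$ the value $y_{i}$ for every $i$. The $2^{m}$ constraints spanned by these vectors are unsatisfiable, since every Boolean assignment agrees with one of them. This is the branch argument of \cite{Geb}.

For each $y$ attach a new copy $(\cA_{y},\cB_{y})$ of the $\sigma$-system below the last vertex of $Q_{y}$. Each such vertex receives two copies. Our family consists of all $\cB_{y}$ and all constraints
\[ \big( G \cup Q_{y} \cup S,\ F \otimes \ket{y} \otimes U \big), \qquad y \in \{0,1\}^{m}, \quad (S,U) \in \cA_{y}. \]
These supports have $g + m + \ell = k$ vertices and are legal. By Observation \ref{obse:basic}(b) the family implies $F \otimes \ket{y}$ for every $y$, and by the same observation these imply $F$.

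For fixed $y$ the displayed constraints have total weight at most $2^{-m} \delta \sigma \leq 2^{-m} D$. So the load is at most $D$ on $G$ and on the complete binary tree. A qubit used by $\cA_{y}$ has load at most $D + 2^{-m} D \leq D'$. Every other qubit has only its load from some $\cB_{y}$. $\Box$

\medskip
We can now finish the proof of Lemma \ref{lemm:unsat} by a recursion like the one behind Shearer's bound \cite{She}. Call an admissible $\delta$ \emph{available} if there is a $\sigma$-system with $\delta \sigma \leq D$.

If $\delta$ is available, then a $\sigma(\delta)$-system exists. Indeed, take $T_{0}$ and the family $\cA$ from Lemma \ref{lemm:repeat}. Apply Lemma \ref{lemm:enforce} to the constraint $F_{\delta}$ on each copy of $G$, with new vertices each time, and let $\cB$ be the union of the families obtained. Then $\cA \cup \cB$ is unsatisfiable. The copies of $G$ are disjoint, so the load of $\cB$ is at most $D$ on $T_{0}$ and at most $D'$ elsewhere. Each $z_{m}$ gains one child, so for $\cC$ the tree stays binary.

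The $1$-system shows that the largest multiple of $2^{-m}$ not exceeding $D$ is available. Hence the largest available $\delta$ is at least $\frac{1}{3k}$. For this $\delta$, the inequalities $2^{-m} \leq k^{-2}$ and $x e^{-x} \leq 1/e$ give
\[ (\delta + 2^{-m})\, \sigma(\delta) \leq \Big( 1 + \frac{3}{k} \Big) \Big( 1 + \frac{1}{k^{2}} \Big) \delta e^{-\kappa \delta k} \leq \frac{1 + 4/k}{e \kappa k} = D. \]
If $\delta + 2^{-m}$ were admissible, it would therefore be available. So $\delta = 4^{-r} \geq \frac{4 \ln k}{k}$, and $\sigma(\delta) \leq 2 k^{-2} \leq D$.

Finally apply Lemma \ref{lemm:enforce}, with a $\sigma(\delta)$-system, to the constraint $(G,H_{G})$ of weight $1$. The resulting family implies $(G,H_{G})$ and is thus unsatisfiable. Its supports are legal and its loads are at most $D'$. $\Box$

\end{document}
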